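# Mixed Compositions of Left and Right Bregman Strongly Nonexpansive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what happens when a left Bregman strongly nonexpansive operator is composed with a right one. For a Legendre function on a reflexive Banach space of dimension at least two, we show that the usual fixed point formula and the weak convergence of Picard iterates hold for all such compositions if and only if the function is quadratic. We then compose the left projection onto a compact convex set with the right projection onto a set whose gradient image is compact and convex. In the plane, the iterates always converge. In dimension at least four, every nonquadratic $C^\infty$ Legendre function admits two such sets for which the iterates approach the intersection and accumulate along a whole arc. The same holds in dimension three if the domain contains no line.

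**2020 Mathematics Subject Classification:** 47H09, 47J26, 52A41, 53B12, 90C25.

**Key words and phrases.** Bregman distance, Bregman projection, Bregman strongly nonexpansive operator, em algorithm, Legendre function, Picard iteration.

## 1 Introduction

The strongly nonexpansive operators of Bruck and Reich [8] have two Bregman analogs, one for each argument of the Bregman distance $D_f$. The left class goes back to Reich [18]. Martín-Márquez, Reich and Sabach [14] developed the left and right classes side by side; see also the recent account in [12]. Under suitable assumptions on $f$, a composition of operators from one class with a common fixed point stays in that class, and its fixed points are exactly the common ones. Its Picard iterates converge weakly to such a point.

In this paper we take one factor from each class. As far as we know, it has not been asked for which $f$ these conclusions remain valid. The basic example is the left Bregman projection onto a convex set $C$, followed by the right Bregman projection onto a set $E$ such that $\nabla f(E)$ is convex. For the Kullback–Leibler divergence, this is the em algorithm of information geometry [1, 9].

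Our first result, Theorem 3.4, concerns arbitrary Legendre functions in dimension at least two. Either $f$ is quadratic and the two classes coincide, or both the fixed point formula and the convergence theorem fail. In the second case, a scaled copy of every continuous self-map of the unit ball occurs as a restriction of a mixed composition.

For two projections the question is more delicate, because the Bregman distance between consecutive points decreases. We work with compact $C$ and $\nabla f(E)$. In the plane, the iterates always converge (Theorem 4.1). Our main result, Theorem 6.2 with Corollary 6.3, shows that in dimension at least four this property singles out the quadratic functions among all $C^\infty$ Legendre functions. For every other such function there are sets $C$ and $E$, and an open set of starting points, for which the steps tend to zero and the cluster points form an arc in $C\cap E$. In dimension three we obtain the same conclusion for $C^\infty$ functions whose domain contains no line, or whose third derivative has trivial kernel at some point.

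The closest positive results are those of Csiszár and Tusnády [9] and of Bauschke, Combettes and Noll [4]. There $D_f$ is jointly convex and both sets are convex in the ordinary sense. It is well known that the em algorithm can stop at a nonoptimal point in particular models. Divergent orbits are known for generalized EM algorithms [7], for metric projections onto nonconvex sets [5], and for several descent methods applied to specially constructed convex functions [6]. In our examples $f$ is prescribed, the projections are exact and unique, and each set has the convexity that makes its projection strongly nonexpansive. We borrow from Hundal [11] (see also [15]) the idea of leading alternating projections along a curve by means of a rapidly decreasing gap. His orbits converge weakly, whereas ours stay in a finite-dimensional subspace.

Section 2 fixes the notation. Section 3 treats general operators, and Section 4 treats projections in the plane. In Section 5 we use the third derivative of $f$ to construct the curves that guide our orbits, and in Section 6 we construct the orbits. Section 7 contains applications to $L^p$ spaces and to the em algorithm.

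## 2 Preliminaries

Throughout, $X$ is a real reflexive Banach space and $f:X\to(-\infty,+\infty]$ is a proper, lower semicontinuous and convex function which is Legendre in the sense of [3]. Put $U:=\operatorname{int}\operatorname{dom}f$ and $U^*:=\operatorname{int}\operatorname{dom}f^*$.

We use the following facts from [3, 17]. The functions $f$ and $f^*$ are continuous, strictly convex and Gâteaux differentiable on $U$ and $U^*$, respectively. Their gradients are locally bounded, norm-to-weak continuous, and mutually inverse bijections between these sets. Moreover, $\operatorname{dom}\partial f=U$. If $f$ is Fréchet differentiable on $U$, then $\nabla f$ is norm continuous.

The Bregman distance $D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ is continuous on $U\times U$ and satisfies
$$D_f(a,c)=D_f(a,b)+D_f(b,c)-\langle\nabla f(c)-\nabla f(b),a-b\rangle.\tag{1}$$

For $T:U\to U$, let $\widehat{\operatorname{Fix}}(T)$ be the set of points of $U$ that are weak limits of sequences $\{x_n\}\subset U$ with $\|x_n-Tx_n\|\to0$.

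**Definition 2.1** (Bregman strongly nonexpansive operators [14])**.** An operator $T:U\to U$ is *fully L-BSNE* if $\widehat{\operatorname{Fix}}(T)=\operatorname{Fix}(T)$ and the following hold for every $p\in\operatorname{Fix}(T)$.

(i) $D_f(p,Tx)\le D_f(p,x)$ for all $x\in U$.

(ii) If $\{x_n\}\subset U$ is bounded and $D_f(p,x_n)-D_f(p,Tx_n)\to0$, then $D_f(Tx_n,x_n)\to0$.

Interchanging the two arguments of $D_f$ everywhere defines the *fully R-BSNE* operators.

We call $f$ *quadratic* if it differs by a continuous affine function from $\frac12\langle Ax,x\rangle$, where $\langle A\cdot,\cdot\rangle$ is an inner product inducing an equivalent norm on $X$.

**Lemma 2.2** (Reduction to planes)**.** *Let $\dim X\ge2$. If $f$ is a polynomial of degree at most two on every two-dimensional affine section of $U$, then $f$ is quadratic.*

*Proof.* For $x,y\in U$ and $h\in X$, the function $t\mapsto\langle\nabla f(x+t(y-x)),h\rangle$ is affine on $[0,1]$. Since $\nabla f$ is locally bounded, we have $\nabla f(x)=Ax+a$ on $U$ for a bounded linear operator $A$. Restriction to planes shows that $A$ is symmetric and positive.

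Thus $f$ agrees on $U$, and hence on $\overline U$, with a continuous convex polynomial. The gradient of this polynomial at a boundary point of $U$ would be a subgradient of $f$. Therefore $U=X$. Now $A$ is injective and has open range, so it is an isomorphism. The inequality $\|Ax\|^2\le\|A\|\langle Ax,x\rangle$ completes the proof. □

If $f$ is quadratic, then $D_f$ is symmetric and the two classes coincide. We need the following special case of [14, Proposition 4.5 and Corollary 7.6].

**Proposition 2.3** (The quadratic case)**.** *Let $f$ be quadratic, and let $T_1,T_2:X\to X$ be fully R-BSNE operators with a common fixed point. Then $\operatorname{Fix}(T_2T_1)=\operatorname{Fix}(T_1)\cap\operatorname{Fix}(T_2)$, and every orbit of $T_2T_1$ converges weakly to a point of this set.*

**Definition 2.4** (Projection pair)**.** A pair $(C,E)$ of nonempty subsets of $U$ is a *projection pair* if $C$ and $\nabla f(E)$ are convex and norm compact. Its left and right projections are
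$$\overleftarrow P_Cy:=\operatorname*{argmin}_{x\in C}D_f(x,y),\qquad \overrightarrow P_Ex:=\operatorname*{argmin}_{y\in E}D_f(x,y).$$

The first problem minimizes $f-\langle\nabla f(y),\cdot\rangle$ over $C$. The second amounts to minimizing $f^*-\langle\cdot,x\rangle$ over $\nabla f(E)$. Hence both projections are single-valued on $U$, and (*cf.* [13])
$$x=\overleftarrow P_Cy\iff x\in C\ \text{ and }\ \langle\nabla f(y)-\nabla f(x),p-x\rangle\le0\quad\forall p\in C,\tag{2}$$
$$y=\overrightarrow P_Ex\iff y\in E\ \text{ and }\ \langle\nabla f(p)-\nabla f(y),x-y\rangle\le0\quad\forall p\in E.\tag{3}$$
By (1), the inequalities in (2) and (3) read, respectively,
$$D_f(p,x)+D_f(x,y)\le D_f(p,y),\qquad D_f(x,y)+D_f(y,p)\le D_f(x,p).\tag{4}$$
Both $C$ and $E$ are weakly compact. It follows that $\overleftarrow P_C$ is fully L-BSNE and $\overrightarrow P_E$ is fully R-BSNE, with fixed point sets $C$ and $E$. We write the Picard iteration of their composition as
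$$y_0\in U,\qquad x_n=\overleftarrow P_Cy_n,\qquad y_{n+1}=\overrightarrow P_Ex_n.\tag{5}$$

## 3 Composition of a left and a right operator

Call $(x,y,p)\in U^3$ a *trapping triple* if
$$\langle\nabla f(y)-\nabla f(x),p-x\rangle<0\quad\text{and}\quad\langle\nabla f(p)-\nabla f(y),x-y\rangle<0.\tag{6}$$

**Proposition 3.1** (Existence of trapping triples)**.** *If $\dim X\ge2$ and $f$ is not quadratic, then there is a trapping triple.*

*Proof.* Suppose that there is none. Let $\varphi$ be the restriction of $f$ to a two-dimensional section of $U$, identified with an open convex set $V\subset\mathbb R^2$. It is strictly convex and $C^1$, and it has no trapping triple. By Lemma 2.2, it suffices to show that $\varphi$ is a polynomial of degree two.

Fix $y\in V$. Let $\varphi_\varepsilon$ be the convolution of $\varphi$ with a standard mollifier that is positive on the open disc of radius $\varepsilon$. By strict convexity, the nonnegative measure $\Delta\varphi$ vanishes on no disc, so $\Delta\varphi_\varepsilon(y)>0$. Let $Q$ be a cluster point of the matrices $\varphi_\varepsilon''(y)/\Delta\varphi_\varepsilon(y)$ as $\varepsilon\to0$. It is symmetric and has trace one.

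Consider the open set of pairs $(v,w)$ such that $y+w\in V$ and
$$\langle\nabla\varphi(y+w)-\nabla\varphi(y),v\rangle>0.\tag{7}$$
Fix such a pair. For $y'$ near $y$ and small $t>0$, the triple $(y'-tv,\ y',\ y'-tv+w)$ satisfies the second inequality in (6). It must violate the first, so
$$\langle\nabla\varphi(y')-\nabla\varphi(y'-tv),w\rangle\ge0.$$
Mollifying, dividing by $t$ and letting $t\to0$, we get $\langle\varphi_\varepsilon''(y)v,w\rangle\ge0$ for small $\varepsilon$. Hence $\langle Qw,v\rangle\ge0$.

A nonzero bilinear form takes both signs near each of its zeros. Thus (7) actually implies $\langle Qw,v\rangle>0$. Consequently,
$$\nabla\varphi(y+w)-\nabla\varphi(y)\ \text{ is a positive multiple of }Qw\qquad(w\ne0,\ y+w\in V).\tag{8}$$
In particular, $Q$ is positive definite. Since $y$ was arbitrary, (8) also shows that $\nabla\varphi$ maps collinear points to collinear points.

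After an affine change of variables and the subtraction of a linear function, we may assume that $y=0$, $\nabla\varphi(0)=0$ and $Q=I$. On a disc centered at $0$, (8) shows that $\varphi$ is radial. So $\nabla\varphi(w)=\lambda(|w|)w$ there for $w\neq0$, with $\lambda>0$. Take small $0<r<R$ and put $h:=\sqrt{R^2-r^2}$. The collinear points $(r,0)$ and $(r,\pm h)$ are mapped to
$$(\lambda(r)r,0)\quad\text{and}\quad(\lambda(R)r,\pm\lambda(R)h).$$
These are collinear only if $\lambda(r)=\lambda(R)$. Thus $\varphi$ is a polynomial of degree two near every point, and hence on $V$. □

**Proposition 3.2** (Spurious fixed points)**.** *Let $(x,y,p)$ be a trapping triple, and put $C:=[x,p]$ and $E:=\nabla f^*([\nabla f(y),\nabla f(p)])$. Then $p\in C\cap E$ and $y\notin C$, but $\overrightarrow P_E\overleftarrow P_C$ maps a neighborhood of $y$ to $y$.*

*Proof.* The first inequality in (6) persists when $y$ is replaced by a nearby point $y'$. So $\overleftarrow P_Cy'=x$ by (2). The second inequality and (3) give $\overrightarrow P_Ex=y$. Finally, $y\notin C$ because $\overleftarrow P_Cy=x\ne y$. □

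**Proposition 3.3** (Universality of mixed compositions)**.** *Let $(x,y,p)$ be a trapping triple, and let $B$ be the closed unit ball of $X$. There is $r>0$ with the following property. For every continuous $\Phi:B\to B$, there are a continuous fully L-BSNE operator $L$ and a continuous fully R-BSNE operator $R$ such that $\operatorname{Fix}(L)=\operatorname{Fix}(R)=\{p\}$ and*
$$RL(y+ru)=y+r\Phi(u)\qquad\forall u\in B.$$

*Proof.* By (1) and (6), we have $D_f(p,x)<D_f(p,y)$ and $D_f(y,p)<D_f(x,p)$. By convexity, both $D_f(p,\cdot)$ and $D_f(\cdot,p)$ are nondecreasing along segments issuing from $p$. Hence $y\notin[p,x]$ and $x\notin[p,y]$.

Choose $r,\delta>0$ so that $\operatorname{dist}(y,[p,x])>4r$, $\operatorname{dist}(x,[p,y])>4r$, the balls $x+2rB$ and $y+2rB$ lie in $U$, and
$$D_f(p,x')+\delta\le D_f(p,y'),\qquad D_f(y',p)+\delta\le D_f(x',p)$$
for all $x'\in x+2rB$ and $y'\in y+2rB$. Let $\chi(u):=\max\{0,\min\{1,2-\|u\|\}\}$ and $\bar u:=u/\max\{1,\|u\|\}$. Define $L$ and $R$ on $U$ by
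$$L(y+ru):=p+\chi(u)(x+r\bar u-p),\qquad R(x+ru):=p+\chi(u)(y+r\Phi(\bar u)-p).$$
They are continuous, map $U$ into $U$, and have the required composition.

If $z\in y+2rB$, then $D_f(p,Lz)\le D_f(p,z)-\delta$ and $\|z-Lz\|\ge r$. For all other $z$, we have $Lz=p$. Therefore $\widehat{\operatorname{Fix}}(L)=\operatorname{Fix}(L)=\{p\}$, and Definition 2.1(i) holds. If $D_f(p,z_n)-D_f(p,Lz_n)\to0$, then eventually $Lz_n=p$, and this difference equals $D_f(Lz_n,z_n)$. So $L$ is fully L-BSNE. The same argument applies to $R$. □

**Theorem 3.4** (Mixed compositions)**.** *Let $\dim X\ge2$. The following assertions are equivalent.*

(i) *The function $f$ is quadratic.*

(ii) *The fully L-BSNE operators and the fully R-BSNE operators are the same.*

(iii) *If $L$ is fully L-BSNE, $R$ is fully R-BSNE, and they have a common fixed point, then $\operatorname{Fix}(RL)=\operatorname{Fix}(L)\cap\operatorname{Fix}(R)$.*

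(iv) *For all $L$ and $R$ as in* (iii), *every orbit of $RL$ converges weakly.*

(v) *For every projection pair with $C\cap E\neq\emptyset$, every sequence $\{y_n\}$ given by* (5) *converges weakly to a point of $C\cap E$.*

*Proof.* By the symmetry of $D_f$ and Proposition 2.3, (i) implies the other assertions. If (i) fails, Proposition 3.1 provides a trapping triple. Proposition 3.2 then refutes (iii) and (v). It also refutes (ii), since $\overleftarrow P_C$ fixes $p$ and maps $y$ to $x$, while $D_f(x,p)>D_f(y,p)$. Proposition 3.3 with $\Phi(u)=-u$ refutes (iv). □

**Remark 3.5.** The implication (ii)$\Rightarrow$(i) extends the known fact that symmetric Bregman distances come from quadratic functions (see [2]). ◊

## 4 Picard iteration for projections in the plane

Proposition 3.2 shows that (5) may stop outside $C\cap E$. It does not tell us whether (5) always has a limit. In the plane it does, even if the sets are disjoint.

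**Theorem 4.1** (Convergence in the plane)**.** *If $\dim X\le2$, then the sequences* (5) *converge for every projection pair and every starting point.*

*Proof.* Both projections are continuous, by compactness and the uniqueness of the minimizers. Put $T:=\overleftarrow P_C\overrightarrow P_E$, so that $x_{n+1}=Tx_n$. For $n\ge1$, (4) gives
$$D_f(x_n,y_n)\ge D_f(x_n,y_{n+1})\ge D_f(x_n,x_{n+1})+D_f(x_{n+1},y_{n+1}).$$
Hence $D_f(x_n,x_{n+1})\to0$, and $\|x_n-x_{n+1}\|\to0$ by compactness. The set $\Gamma$ of cluster points of $\{x_n\}$ is therefore connected and contained in $\operatorname{Fix}(T)$.

If $y_n\in C$ for some $n\ge1$, the iteration is constant from then on. Otherwise, (2) shows that $x_n$ lies in the boundary $\partial C$ for all $n\ge1$. This boundary is a finite set, a segment or a Jordan curve. If $\Gamma$ had more than one point, it would thus have nonempty interior relative to $\partial C$. Some $x_n$ would then belong to $\Gamma\subset\operatorname{Fix}(T)$, and the sequence would be eventually constant, a contradiction. So $\{x_n\}$ converges, and so does $\{y_n\}$. □

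## 5 The third derivative and tracks

In this section, $\varphi$ is a $C^\infty$ function on an open convex set $V\subset\mathbb R^d$. We write $H(x):=\varphi''(x)$, and we regard $G(x):=\varphi'''(x)$ as a symmetric trilinear form. The *kernel* of such a form $G$ is $\{n:G(n,\cdot,\cdot)=0\}$. The kernel of $G(x)$ is denoted by $N(x)$.

We look for a surface that bends to one side in the original coordinates and to the other side in the gradient coordinates. The following algebraic lemma separates the two ways of finding one.

**Lemma 5.1** (Cubic forms)**.** *Let $G$ be a symmetric trilinear form on a Euclidean space of dimension $d$. Suppose that for no vector $\nu$ is $G(\nu,\cdot,\cdot)$ definite on a two-dimensional subspace of $\nu^\perp$.*

(i) *If $d\ge4$, then the kernel of $G$ has dimension at least $d-2$.*

(ii) *If $d=3$, then the kernel of $G$ is nontrivial.*

*Proof.* (i) We may assume that $G\ne0$. Maximizing $G(x,x,x)$ over the unit sphere gives a unit vector $e$ with
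$$G(e,e,\cdot)=\lambda\langle e,\cdot\rangle,\qquad\lambda>0.\tag{9}$$
Let $A$ be the restriction of $G(e,\cdot,\cdot)$ to $e^\perp$.

Suppose first that $A=0$. If $G$ also vanishes on $e^\perp$, then its kernel is $e^\perp$ and we are done. If not, let $e'$ maximize $G(x,x,x)$ over the unit sphere of $e^\perp$, with value $\lambda'>0$. The normalization of $e/\lambda+e'/\lambda'$ satisfies (9) with a new positive constant. It is orthogonal to $w:=\lambda e-\lambda'e'$, and
$$G(e/\lambda+e'/\lambda',w,w)=\lambda^2+\lambda'^2\ne0.$$
So we may assume that (9) holds and $A\neq0$.

By hypothesis, $A$ has at most one positive and at most one negative eigenvalue. Hence $Z:=\ker A\subset e^\perp$ is nontrivial. For $u\in e^\perp$, the map $w\mapsto w-\varepsilon\langle u,w\rangle e$ identifies $e^\perp$ with $(e+\varepsilon u)^\perp$. It pulls $G(e+\varepsilon u,\cdot,\cdot)$ back to the quadratic form
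$$q_\varepsilon(w)=A(w,w)+\varepsilon G(u,w,w)+\varepsilon^2\bigl(\lambda\langle u,w\rangle^2-2\langle u,w\rangle A(u,w)\bigr),$$
which is therefore definite on no plane.

Take $k\in Z\setminus\{0\}$ and $w\in e^\perp$ with $A(w,w)\ne0$. The determinant of $q_\varepsilon$ on the plane with basis $w,k$ is $\varepsilon A(w,w)G(u,k,k)+O(\varepsilon^2)$. It is nonpositive for both signs of $\varepsilon$, so $G(u,k,k)=0$. Since also $G(e,k,k)=0$, polarization gives
$$G(\cdot,k,k')=0\qquad\forall k,k'\in Z.\tag{10}$$
Let $W$ be the orthogonal complement of $Z$ in $e^\perp$. The quadratic form on $W\times Z$ given by
$$Q_u(w,k):=\lim_{\varepsilon\to0}\varepsilon^{-2}q_\varepsilon(\varepsilon w+k)=A(w,w)+2G(u,w,k)+\lambda\langle u,k\rangle^2$$
is also definite on no plane.

For $u\in Z\setminus\{0\}$ the middle term vanishes, so $A$ has no positive eigenvalue. Thus $W$ is spanned by a unit vector $w_0$ with $A(w_0,w_0)=-\mu<0$, and $\dim Z=d-2\ge2$. Put $\ell(k):=G(w_0,w_0,k)$ for $k\in Z$. For $u=w_0+k_0$ with $k_0\in Z$, we obtain
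$$Q_u\bigl(\mu^{-1}\ell(k)w_0,\ k\bigr)=\mu^{-1}\ell(k)^2+\lambda\langle k_0,k\rangle^2.$$
If $\ell\neq0$, we can choose $\langle k_0,\cdot\rangle$ linearly independent of $\ell$. This makes $Q_u$ positive definite on a plane, which is impossible. Hence $\ell=0$. Together with (9), (10) and the definition of $Z$, this shows that $Z$ lies in the kernel of $G$.

(ii) The two-sphere carries no continuous field of tangent lines. Hence, for some unit vector $e_3$, the two eigenvalues of $G(e_3,\cdot,\cdot)$ on $e_3^\perp$ coincide. By hypothesis, they vanish. In a suitable orthonormal basis $e_1,e_2,e_3$, the matrix of $G(\nu,\cdot,\cdot)$ for $\nu=(x,y,z)$ is therefore
$$G_\nu=\begin{pmatrix}c_0x+c_1y&c_1x+c_2y&bz\\ c_1x+c_2y&c_2x+c_3y&0\\ bz&0&az+bx\end{pmatrix},\qquad b\ge0.$$
Its determinant on $\nu^\perp$, multiplied by $|\nu|^2$, equals
$$\langle(\operatorname{adj}G_\nu)\nu,\nu\rangle=(az+bx)h(x,y)+z^2r(x,y),\tag{11}$$
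where $r$ is a quadratic form with $r(1,0)=c_0c_2-c_1^2-2bc_2$, and
$$h(x,y)=c_2x^3+(c_3-2c_1)x^2y+(c_0-2c_2)xy^2+c_1y^3.$$
By hypothesis, (11) is nonpositive.

If $b=0$, taking small $z$ of both signs gives $ah=0$. Then either $a=0$ and $e_3$ is in the kernel, or all the $c_j$ vanish and $e_1$ is in the kernel.

If $b>0$, taking $z=0$ gives $xh(x,y)\le0$. This forces
$$c_1=0,\qquad c_0\le2c_2\le0,\qquad c_3^2\le4c_2(c_0-2c_2).$$
Letting $z\to\infty$ gives $c_2(c_0-2b)=r(1,0)\le0$. Hence $c_2=0$, so $c_3=0$ and $e_2$ is in the kernel. □

The next lemma adapts the classical relative nullity argument of differential geometry (*cf.* [10]).

**Lemma 5.2** (Lines of constant Hessian)**.** *Let $\Omega\subset V$ be the open set on which $\dim N(x)$ is minimal. If $x\in\Omega$ and $n\in N(x)$, then, whenever $x+zn\in V$,*
$$H(x+zn)=H(x),\qquad\nabla\varphi(x+zn)=\nabla\varphi(x)+zH(x)n.\tag{12}$$

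*Proof.* The map $H$ has constant rank on $\Omega$. Its level sets are thus closed submanifolds of $\Omega$ with tangent spaces $N(x)$.

Let $n$ and $m$ be smooth local sections of $N$, and let $a$ and $b$ be constant vectors. Differentiating $G(n,m,a)=0$ in the direction $b$ gives $\varphi^{(4)}(n,m,a,b)=0$. Differentiating $G(n,a,b)=0$ in the direction $m$ then gives $\partial_mn\in N$. The level sets therefore have zero second fundamental form, and their components are open subsets of affine subspaces. It follows that $H$ is constant on every segment $[x,x+zn]$, $n\in N(x)$, that lies in $\Omega$.

It remains to show that such a segment cannot leave $\Omega$ inside $V$. Suppose that $x+zn\in\Omega$ for $0\le z<z_0$, and that $x+z_0n\in V$. Extend $n$ to a smooth local section of $N$. For each such $z$, we have $H(x'+zn(x'))=H(x')$ for $x'$ near $x$. Differentiation at $x'=x$ yields
$$G(x+zn)(a+z\,\partial_an(x),\cdot,\cdot)=G(x)(a,\cdot,\cdot).$$
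Letting $z\to z_0$, we see that the rank of the derivative of $H$ at $x+z_0n$ is at least its rank at $x$. Hence $x+z_0n\in\Omega$. The second formula in (12) follows from the first by integration. □

Now assume that $H$ is positive definite on $V$. Given curves $\sigma$ in $V$ and $\nu$ in $\mathbb R^d$, put $\sigma^*:=\nabla\varphi\circ\sigma$ and $\nu^*:=H(\sigma)\nu$, and define
$$\alpha(\theta,\tau):=\langle\nu^*(\theta),\sigma(\theta)-\sigma(\tau)\rangle,\qquad\alpha^*(\theta,\tau):=\langle\sigma^*(\tau)-\sigma^*(\theta),\nu(\theta)\rangle,$$
$$\pi(\theta,\tau):=\langle\dot\sigma^*(\theta),\sigma(\tau)-\sigma(\theta)\rangle,\qquad\pi^*(\theta,\tau):=\langle\sigma^*(\tau)-\sigma^*(\theta),\dot\sigma(\theta)\rangle.$$

**Definition 5.3** (Track)**.** Let $\sigma$ and $\nu$ be smooth curves on $[\tau_0,\infty)$, $\tau_0\ge1$, which are bounded together with their first two derivatives. Assume that $\sigma$ stays in a compact subset of $V$. We call $(\sigma,\nu)$ a *track* if there are $c,M>0$ such that, for all $\theta,\tau\ge\tau_0$:

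(T1) $\langle\nu^*(\theta),\nu(\theta)\rangle=1$, $\ \langle\nu^*(\theta),\nu(\tau)\rangle\ge\frac12$ and $|\dot\sigma(\theta)|\ge c\theta^{-2}$;

(T2) $\alpha\ge0$ and $\alpha^*\ge0$;

(T3) if $\tau\ge\theta$, then both $\pi+M\sqrt\alpha$ and $\pi^*+M\sqrt{\alpha^*}$ are at least $c\theta^{-4}\min\{\tau-\theta,1\}$.

**Proposition 5.4** (Existence of divergent tracks)**.** *Let $H$ be positive definite on $V$. Assume that either $d\ge4$ and $G\not\equiv0$, or $d=3$ and $N(x)=\{0\}$ for some $x\in V$. Then there is a track such that the cluster points of $\sigma(\tau)$ as $\tau\to\infty$ form a nondegenerate arc.*

*Proof.* Apply Lemma 5.1 at each $x\in V$, with the inner product given by $H(x)$. We find that at least one of the two cases below occurs. In each case we construct, near $(0,0)$, an embedded surface $\Sigma(s,z)$ and an $H$-unit vector field $\nu(s,z)$ that is $H$-orthogonal to it. For $w=(s,z)$ and $w'=(s',z')$, we write
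$$a(w,w'):=\langle H(\Sigma(w))\nu(w),\Sigma(w)-\Sigma(w')\rangle,$$
$$a^*(w,w'):=\langle\nabla\varphi(\Sigma(w'))-\nabla\varphi(\Sigma(w)),\nu(w)\rangle.$$

*Case 1: for some $x$ and $\nu_0$, the form $G(x)(\nu_0,\cdot,\cdot)$ is definite on a plane $W$ that is $H(x)$-orthogonal to $\nu_0$.*

We may assume that $x=0$, $H(0)=I$, $|\nu_0|=1$, and $q(w):=G(0)(\nu_0,w,w)$ is positive definite on $W\cong\mathbb R^2$. Put
$$\Sigma(w):=w-\tfrac14q(w)\nu_0,$$
and extend $\nu_0$ to a smooth $H$-unit normal field. As functions of $w'$, both $a$ and $a^*$ vanish at $w'=w$ together with their first derivatives. At $w=w'=0$, their second derivatives in $w'$ are $q/2$ and $q-q/2$, respectively. So there is $\kappa>0$ such that, near the origin,
$$a,\ a^*\ge\kappa|w'-w|^2.\tag{13}$$

*Case 2: $2\le\dim N(x)<d$ on $\Omega$.*

We may assume that $0\in\Omega$ and $H(0)=I$. Choose smooth $H$-orthonormal sections $n_1,n_2$ of $N$ near $0$. There are orthonormal vectors $v_0,\nu_0\in n_1(0)^\perp$ with
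$$k:=G(0)(\nu_0,v_0,v_0)>0.$$
Indeed, otherwise the odd function $v\mapsto G(0)(v,v,v)$ would have zero derivative on the unit sphere of $n_1(0)^\perp$. It would then vanish, forcing $G(0)=0$. After a small rotation of the pair within $n_1(0)^\perp$, we also have $\langle\nu_0,n_2(0)\rangle\ne0$.

Put $n(x,\vartheta):=n_1(x)\cos\vartheta+n_2(x)\sin\vartheta$, and let $\mu$ be a real parameter. Apply the Gram–Schmidt process with respect to $H(x)$ to
$$n(x,\vartheta),\qquad v_0+\mu s\nu_0,\qquad\nu_0.$$
This gives an orthonormal triple $(n,v,\nu)$ that depends smoothly on small $(x,\vartheta,s)$. Solve the system
$$\frac{d\gamma}{ds}=v,\qquad\frac{d\vartheta}{ds}=-\frac{\langle H\nu,(D_xn)v\rangle}{\langle H\nu,\partial_\vartheta n\rangle},\qquad\gamma(0)=0,\quad\vartheta(0)=0,$$
where the right-hand sides are evaluated at $(\gamma(s),\vartheta(s),s)$. The denominator is nonzero at $s=0$. Write $n(s)$, $\nu(s)$ and $H_s$ for the values along the solution.

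The second equation says that $\langle H_s\nu,dn/ds\rangle=0$. Differentiating $\langle H_sn,n\rangle=1$ and using $n\in N$ gives $\langle H_sn,dn/ds\rangle=0$. Moreover, $\gamma''(0)$ is the sum of $\mu\nu_0$ and a vector independent of $\mu$. We choose $\mu$ so that $\langle\nu_0,\gamma''(0)\rangle=-k/2$.

Put $\Sigma(s,z):=\gamma(s)+zn(s)$ and $\nu(s,z):=\nu(s)$. By (12), $H(\Sigma(s,z))=H_s$. The vectors $\partial_s\Sigma$, $n$ and $\nu$ are mutually $H_s$-orthogonal. Using (12) again, we see that $a$ and $a^*$ do not depend on $z$, so we may evaluate them with $z=z'$. As functions of $s'$, they vanish at $s'=s$ together with their first derivatives. At the origin, their second derivatives in $s'$ are $k/2$ and $k-k/2$. Thus, for some $\kappa>0$ and near the origin,
$$a,\ a^*\ge\kappa(s'-s)^2.\tag{14}$$

*The track.* In both cases, take a small $\rho>0$ and a large $\tau_0$, and evaluate $\Sigma$ and $\nu$ along
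$$(s,z)=(\rho\sin\tau,\,-1/\tau),\qquad\tau\ge\tau_0.$$
Call the resulting curves $\sigma$ and $\nu$. The boundedness requirements and (T1) hold, and (T2) follows from (13) or (14). The cluster set of $\sigma$ is the arc $\Sigma([-\rho,\rho]\times\{0\})$.

To verify (T3), let $(s,z)$ and $(s',z')$ correspond to $\theta$ and $\tau\ge\theta$. We claim that
$$\pi=\theta^{-2}(z'-z)+O(\sqrt\alpha),\qquad\pi^*=\theta^{-2}(z'-z)+O(\sqrt{\alpha^*}).\tag{15}$$
In Case 1, the quantities $\pi$, $\pi^*$ and $z'-z$ are all $O(|w'-w|)$, so (15) follows from (13). In Case 2, we have
$$\sigma(\tau)-\sigma(\theta)=(z'-z)n(s)+O(|s'-s|),$$
$$\sigma^*(\tau)-\sigma^*(\theta)=(z'-z)H_sn(s)+O(|s'-s|),$$
and $\langle H_s\dot\sigma(\theta),n(s)\rangle=\theta^{-2}$. So (15) follows from (14). Finally,
$$z'-z=\frac1\theta-\frac1\tau\ge\frac{\min\{\tau-\theta,1\}}{2\theta^2},$$
and (T3) follows. □

## 6 Picard iteration for projections in higher dimensions

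Let $(\sigma,\nu)$ be a track. We open a small gap along it by setting
$$\Lambda(\tau):=\exp(\tau^6),\qquad g(\tau):=\exp\Bigl(-\int_0^\tau\Lambda\Bigr),$$
$$\xi:=\sigma-g\nu,\qquad\eta:=\sigma^*+g\nu^*,\qquad\zeta:=(\nabla\varphi)^{-1}\circ\eta.$$
The map $\nabla\varphi$ is a diffeomorphism onto an open set. Hence, for large $\tau$, the curves $\xi$ and $\zeta$ are defined and stay in a compact subset of $V$.

We have $\dot g=-\Lambda g$ and $\ddot g\sim\Lambda^2g$. Also, $\Lambda(\tau+1)^jg(\tau)\to0$ for every $j$, and the function $\tau^4\Lambda(\tau)g(\tau)$ is eventually decreasing.

**Lemma 6.1** (One projection step)**.** *If $\tau_1$ is large enough, then the following assertions hold for every $t\ge\tau_1$.*

(i) *There is $\theta$ with $g(\theta)^2\le\theta-t\le g(t)$ such that*
$$\langle\eta(t)-\nabla\varphi(\xi(\theta)),\ \xi(\tau)-\xi(\theta)\rangle\le0\qquad\forall\tau\ge\tau_1.$$
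*The left-hand side is bounded away from zero for $\tau$ outside any given neighborhood of $\theta$.*

(ii) *There is $\theta$ with $g(\theta)^2\le\theta-t\le g(t)$ such that*
$$\langle\eta(\tau)-\eta(\theta),\ \xi(t)-\zeta(\theta)\rangle\le0\qquad\forall\tau\ge\tau_1.$$

*Proof.* (i) All constants below depend only on $\varphi$ and the track, and asymptotic relations refer to $t\to\infty$. Functions written without an argument are evaluated at $\theta$.

By (T2), the function $\alpha(\theta,\cdot)$ has a minimum at $\theta$. Therefore
$$\langle\nu^*,\dot\sigma\rangle=\langle\dot\sigma^*,\nu\rangle=0.$$
By (T1), the quantity $m:=\langle\dot\sigma^*,\dot\sigma\rangle>0$ satisfies $m=O(1)$ and $1/m=O(\theta^4)$.

*Choice of $\theta$.* Let $\theta=t+\delta$ with $0\le\delta\le g(t)$. On this interval, $g$ and $\Lambda$ vary by factors $1+o(1)$. Taylor's formula gives
$$\eta(t)-\nabla\varphi(\xi(\theta))=2g\nu^*-\delta\dot\sigma^*+O(g^2+\delta\Lambda g).\tag{16}$$
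Since $\dot\xi=\dot\sigma+\Lambda g\nu-g\dot\nu$ and $\Lambda g=o(m)$, it follows that
$$\langle\eta(t)-\nabla\varphi(\xi(\theta)),\dot\xi\rangle=(2+o(1))\Lambda g^2-(1+o(1))\delta m,$$
uniformly in $\delta$. This expression is positive at $\delta=0$ and negative at $\delta=g(t)$. Fix $\delta$ at which it vanishes. Then $\delta\sim2\Lambda g^2/m$. In particular, $\delta\ge g^2$ and $\delta\Lambda g=o(g^2)$.

Let $b$ be the left-hand side of (16) divided by $2g$. We have
$$b=\nu^*-\beta\dot\sigma^*+O(g),\qquad\beta:=\frac{\delta}{2g}\sim\frac{\Lambda g}{m},\qquad\langle b,\dot\xi\rangle=0.\tag{17}$$
Thus $|b-\nu^*|=O(\theta^4\Lambda g)$. By (T1), we may assume that $\langle b,\nu(\tau)\rangle\ge\frac14$ for all $\tau$.

We must estimate
$$F(\tau):=\langle b,\xi(\tau)-\xi(\theta)\rangle=-\alpha(\theta,\tau)+J(\tau),$$
where
$$J(\tau):=\langle b-\nu^*(\theta),\sigma(\tau)-\sigma(\theta)\rangle-g(\tau)\langle b,\nu(\tau)\rangle+g(\theta)\langle b,\nu(\theta)\rangle.$$
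By (17), $J(\theta)=\dot J(\theta)=0$. Put $u:=\theta^5/\Lambda(\theta)<1$.

*The range $\tau_1\le\tau\le\theta+u$.* For large $\tau_1$, there is a constant $M_1$ such that
$$\ddot J(\tau)\le M_1\theta^4\Lambda(\theta)g(\theta)-\tfrac15\Lambda(\tau)^2g(\tau)\qquad\forall\tau\ge\tau_1.$$
If $\tau\le\theta$, the first term is at most $M_1\tau^4\Lambda(\tau)g(\tau)$, so $\ddot J(\tau)<0$. On $[\theta,\theta+u]$ we have $\Lambda(\theta)\le\Lambda(\tau)\le2\Lambda(\theta)$, and hence
$$\Lambda(\tau)^2g(\tau)\ge\Lambda(\theta)g(\theta)\exp(\theta^6-2\theta^5).$$
So $\ddot J<0$ there too. Thus $J$ is strictly concave on $[\tau_1,\theta+u]$, and $F\le J<0$ on this interval except at $\theta$.

*The range $\tau\ge\theta+u$.* We use (17), the boundedness of $\sigma$, and (T3). With a constant $M_2$,
$$\begin{aligned}F(\tau)&\le-\alpha(\theta,\tau)-\beta\pi(\theta,\tau)+M_2g\\&\le-\alpha(\theta,\tau)+M\beta\sqrt{\alpha(\theta,\tau)}-c\beta\theta^{-4}u+M_2g\\&\le\tfrac14M^2\beta^2-c\beta\theta^{-4}u+M_2g.\end{aligned}$$
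Here $\beta^2=o(g)$, whereas $\beta\theta^{-4}u\sim\theta g/m$ and $\theta/m\to\infty$. Hence $F(\tau)\le-g(\theta)$ if $\tau_1$ is large. This proves (i).

(ii) Replace
$$(\nabla\varphi,\ \sigma,\ \nu,\ \sigma^*,\ \nu^*)\quad\text{by}\quad((\nabla\varphi)^{-1},\ \sigma^*,\ -\nu^*,\ \sigma,\ -\nu).$$
This interchanges $\alpha$ with $\alpha^*$, $\pi$ with $\pi^*$, and $\xi$ with $\eta$. Conditions (T1)–(T3) are preserved, up to the value of $c$. The proof of (i) did not use the convexity of $V$, so it applies to the new data and gives (ii). □

**Theorem 6.2** (Divergence along an arc)**.** *Let $f$ be Fréchet differentiable on $U$. Let $V\subset U$ be a nonempty, relatively open and convex subset of a $d$-dimensional affine subspace, and suppose that $\varphi:=f|_V$ is $C^\infty$. Assume that either*

(a) *$d\ge4$ and $\varphi$ is not a polynomial of degree at most two, or*

(b) *$d=3$ and $\varphi'''$ has trivial kernel at some point.*

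*Then there are a projection pair $(C,E)$, a nondegenerate arc $\Gamma\subset C\cap E$ and a nonempty open set $O\subset U$ with the following property. For every $y_0\in O$, the sequences* (5) *are relatively compact,*
$$\|x_n-y_n\|\to0,\qquad\|y_{n+1}-y_n\|\to0,$$
*and each of them has $\Gamma$ as its set of cluster points. In particular, they do not converge weakly.*

*Proof.* Identify the affine subspace with $\mathbb R^d$. Then $\nabla\varphi(x)$ is the restriction of $\nabla f(x)$ to its direction space. Since $\nabla\varphi$ is continuous and injective, it is an open map. By Sard's theorem, $H$ is therefore positive definite on a dense open subset of $V$. The conditions $G(x)\ne0$ and $N(x)=\{0\}$ are open. After shrinking $V$, we may thus apply Proposition 5.4. Let $(\sigma,\nu)$ be the resulting track and $\Gamma$ its cluster arc.

Start from $t_0:=\tau_1$ and apply parts (i) and (ii) of Lemma 6.1 alternately. This produces numbers $t_j$ with
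$$g(t_{j+1})^2\le t_{j+1}-t_j\le g(t_j).$$
The lower bound implies that $t_j\to\infty$. The upper bound then implies that $t_{j+1}-t_j\to0$. Define
$$C:=\overline{\operatorname{conv}}\,\{\xi(\tau):\tau\ge t_1\},\qquad E:=\nabla f^*\bigl(\overline{\operatorname{conv}}\,\{\nabla f(\zeta(\tau)):\tau\ge t_0\}\bigr).$$
The closed convex hull of a compact subset of an open convex set is compact and lies in that set. Since $\nabla f$ is norm continuous, $(C,E)$ is a projection pair.

The inequalities of Lemma 6.1 extend to these closed convex hulls. By (2) and (3),
$$\overleftarrow P_C\,\zeta(t_{2n})=\xi(t_{2n+1}),\qquad\overrightarrow P_E\,\xi(t_{2n+1})=\zeta(t_{2n+2})\qquad(n\ge0).$$
Both $\xi-\sigma$ and $\zeta-\sigma$ tend to zero, and $\sigma$ is Lipschitz. Hence $\Gamma\subset C\cap E$, and all the stated properties hold whenever $x_0=\xi(t_1)$.

It remains to find an open set that $\overleftarrow P_C$ maps to $x_0:=\xi(t_1)$. Let $b$ be the vector (17) from the first step, and put $b':=b-\varepsilon\dot\xi(t_1)$. We have $\dot\xi(t_1)\neq0$, because $\langle\nu^*,\dot\xi\rangle=\Lambda g+O(g)$. By the last assertion of Lemma 6.1(i), for small $\varepsilon>0$ there is $c'>0$ such that
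$$\langle b',\xi(\tau)-x_0\rangle\le-c'\min\{\tau-t_1,1\}\qquad\forall\tau\ge t_1.$$
Since $\xi$ is bounded and Lipschitz, $b'$ is an interior point of the normal cone to $C$ at $x_0$ in $\mathbb R^d$.

Let $O$ consist of those $y\in U$ for which the restriction of $\nabla f(y)-\nabla f(x_0)$ to $\mathbb R^d$ lies in the interior of this cone. The set $O$ is open, and it is nonempty because $\nabla\varphi(V)$ is a neighborhood of $\nabla\varphi(x_0)$. By (2), $\overleftarrow P_Cy=x_0$ for every $y\in O$. □

**Corollary 6.3** (Smooth Legendre functions)**.** *Let $f$ be $C^\infty$ on $U$.*

(i) *Let $\dim X\ge4$. The sequence $\{y_n\}$ in* (5) *converges weakly for every projection pair with $C\cap E\ne\emptyset$ and every starting point if and only if $f$ is quadratic. If $f$ is not quadratic, the conclusion of Theorem 6.2 holds.*

(ii) *If $\dim X=3$ and $U$ contains no line, the conclusion of Theorem 6.2 holds.*

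*Proof.* (i) The quadratic case is covered by Theorem 3.4. Otherwise, Lemma 2.2 gives a planar section of $U$ on which $f$ is not a polynomial of degree at most two. Enlarge it to a four-dimensional section and apply Theorem 6.2(a).

(ii) Take $V=U$. Suppose that $N(x)\ne\{0\}$ everywhere. Lemma 5.2 gives a line meeting $U$ along which $\nabla f$ is affine. This line meets the boundary of $U$, and $\nabla f$ stays bounded as that boundary point is approached. This contradicts the essential smoothness of $f$. Hence Theorem 6.2(b) applies. □

**Remark 6.4.** For nonquadratic $C^\infty$ functions, one case is left undecided: $\dim X=3$, the set $U$ contains a line, and $f'''$ has a nontrivial kernel at every point. We also do not know whether smoothness can be omitted from Corollary 6.3(i). ◊

## 7 Applications

### 7.1 Lebesgue spaces

**Proposition 7.1** (Powers of the norm)**.** *Let $X=L^p(\mu)$ have dimension at least three, where $1<p<\infty$ and $p\ne2$, and let $f=\frac1p\|\cdot\|^p$. Then the conclusion of Theorem 6.2 holds.*

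*Proof.* The function $f$ is Legendre and Fréchet differentiable. Choose three unit vectors with disjoint supports. On the open positive octant of their span, $f=\frac1p(t_1^p+t_2^p+t_3^p)$. Its third derivative is diagonal, with nonzero entries $(p-1)(p-2)t_i^{p-3}$. So Theorem 6.2(b) applies. □

This function satisfies the hypotheses of both composition theorems [14, Propositions 3.4 and 4.5]. In $\ell^p$ its gradient is also weakly sequentially continuous. These assumptions therefore do not give convergence once the two sides are mixed.

### 7.2 The em algorithm

Let $U$ be the set of strictly positive probability distributions on $m\ge2$ points, regarded as an open subset of its affine hull. Let $f(x)=\sum_ix_i\log x_i$ on $\overline U$. Then $f$ is Legendre and $D_f$ is the Kullback–Leibler divergence. The set $\nabla f(E)$ is convex exactly when $E$ is *log-convex*, that is, closed under normalized weighted geometric means. The iteration (5) is the em algorithm for $C$ and $E$.

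**Proposition 7.2** (The number of atoms)**.** *The em algorithm converges for every nonempty compact convex $C\subset U$, every nonempty compact log-convex $E\subset U$ and every starting point if and only if $m\le3$. For $m\ge4$, it can diverge from an open set of starting points even though $D_f(x_n,y_n)\to0$.*

*Proof.* The dimension is $m-1$, the set $U$ is bounded, and $f$ is $C^\infty$ on $U$ and not quadratic. Apply Theorem 4.1 and Corollary 6.3. In the divergent case, $D_f(x_n,y_n)\to0$ because $\|x_n-y_n\|\to0$ and the iterates stay in a compact subset of $U$. □

**Remark 7.3.** Proposition 7.2 concerns general convex and log-convex sets. We do not assert divergence for a linear family and an exponential family. For convergence of alternating Bregman projections under additional geometric hypotheses on the sets, see [16]. ◊
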